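\documentclass{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{alg}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\HH}{\mathcal H}
\newcommand{\Z}{\mathcal Z}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathcal P}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\CC}{\mathcal C}

\begin{document}
\title[Unanchored splitting methods in optimal control]{Strong Convergence and Its Failure for Unanchored Splitting Methods in Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Forward-reflected-backward method; gradient projection; optimal control; singular arc; strong convergence; counterexample}

\begin{abstract}
Anchored splitting methods are used in optimal control because the unmodified methods are only guaranteed to converge weakly. We study whether the anchor is needed for linear systems with bounded controls. For every smooth convex terminal cost, we prove that the gradient projection method and the forward-reflected-backward method converge strongly, with no bang-bang, growth or uniqueness hypothesis. The same holds for time-invariant quadratic tracking with one input. For general running costs, however, both methods can fail. We show this for the double integrator with $|z|\le1$ and a $C^\infty$ convex cost. We then show it for a time-invariant linear-quadratic tracking problem with box constraints, six states and five inputs. In each example the optimal control is unique, yet the iterates started at or near the zero control have no subsequence which converges in measure.
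\end{abstract}
\maketitle

\section{Introduction}\label{Se1}
\noindent Let $\HH$ be a real Hilbert space, let $S:\HH\to2^{\HH}$ be maximal monotone, and let $T:\HH\to\HH$ be monotone and $L$-Lipschitz continuous. A solution of the inclusion
\begin{equation}\label{MIP}
0\in(S+T)z
\end{equation}
can be sought, with one evaluation of $T$ and one resolvent per step, by the iteration
\begin{equation}\label{FRB}
z_{n+1}=(I+\delta S)^{-1}\big(z_n-\delta Tz_n-\theta\delta(Tz_n-Tz_{n-1})\big).
\end{equation}
The choice $\theta=0$ gives the forward-backward method, which applies when $T$ is cocoercive. The choice $\theta=1$ gives the forward-reflected-backward method of Malitsky and Tam \cite{MT}. Both converge weakly for small $\delta$ when \eqref{MIP} is solvable. Izuchukwu, Reich, Shehu and Taiwo \cite{IRST} obtained strong convergence at the same cost by adding an anchor $\hat v$:
\begin{equation}\label{ANC}
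z_{n+1}=(I+\delta S)^{-1}\big(\sigma_n\hat v+(1-\sigma_n)z_n-\delta Tz_n-\delta(1-\sigma_n)(Tz_n-Tz_{n-1})\big),
\end{equation}
where $\sigma_n\in(0,1)$, $\sigma_n\to0$ and $\sum\sigma_n=\infty$.

The main infinite-dimensional application in \cite{IRST}, as in \cite{VS}, is optimal control. Consider the problem
\begin{equation}\label{OCP}
\begin{aligned}
&\text{minimize}&&J(z)=\varphi(w(1))+\int_0^1g(t,w(t))\,dt\\
&\text{subject to}&&\dot w=\PP(t)w+\QQ(t)z,\quad w(0)=w^0,\quad z(t)\in U,
\end{aligned}
\end{equation}
with convex costs and a compact convex set $U\subset\R^l$. This is \eqref{MIP} in $\HH=L^2(0,1;\R^l)$, where $T=\nabla J$ and $S$ is the normal cone of the set $\Z$ of admissible controls. The class treated in \cite[Example 6.2]{IRST} corresponds to $g=0$ and a box $U$. Since an anchor biases every iterate, it is natural to ask whether \eqref{FRB} can actually fail to converge strongly on \eqref{OCP}.

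The available results do not answer this question. Strong convergence of gradient projection is known under growth conditions, such as those satisfied by regular bang-bang solutions \cite{Dunn,PV}. Such conditions need not hold in the presence of singular arcs. For constrained least squares, where gradient projection is called the projected Landweber iteration, the classical norm convergence results also require additional assumptions or a modified iteration \cite{Eicke,CKR}. On the negative side there are the examples of Genel and Lindenstrauss \cite{GL}, Baillon \cite{Baillon}, G\"uler \cite{Guler} and Hundal \cite{Hundal}, and recent examples for the Douglas--Rachford method, Ces\`aro means and FISTA \cite{BLW,BT,FISTA}. These rest on a mapping, function or cone designed freely in infinite dimensions. In \eqref{OCP} the constraint is pointwise and the cost sees the control only through a finite-dimensional state. To our knowledge, no example of failure with this structure has been published.

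\smallskip
\noindent\textbf{Our Contributions.}
\begin{itemize}
\item For terminal costs the anchor is never needed (Theorem \ref{T1}). This covers the whole class in \cite[Example 6.2]{IRST}, and every compact convex $U$. Nor is it needed for time-invariant tracking under a rank condition which is automatic for one input (Theorem \ref{T2}).
\item For convex running costs, strong convergence can fail already for the double integrator with $|z|\le1$, the test system of \cite{IRST}, and a $C^\infty$ integrand (Theorem \ref{T3}).
\item Our main result is that it can fail for a \emph{time-invariant linear-quadratic problem with box constraints} (Theorem \ref{T4}). The system is explicit and has integer coefficients. Only the reference signal is constructed.
\end{itemize}
Each counterexample works simultaneously for both values of $\theta$, for all step sizes $0<\delta<1/((1+\theta)L)$, and for all admissible initial controls in a ball around zero.

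\smallskip
\noindent\textbf{Organization.} Section \ref{Se2} fixes the setting. Section \ref{Se3} proves the convergence theorems. The two counterexamples are built in Sections \ref{Se4} and \ref{Se5}, and Section \ref{Se6} lists some remaining questions.

\section{Preliminaries}\label{Se2}
\noindent We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2$, and $x\cdot y$ and $|x|$ for the Euclidean ones. The metric projection onto a closed convex set $M$ is $P_M$. The letter $K$ denotes a constant which may change from line to line.

\begin{ass}\label{AS}${}$
\begin{itemize}
\item[(a)] $U$ is nonempty, compact and convex, and $\PP,\QQ$ are bounded and measurable.
\item[(b)] $\varphi$ and $g(t,\cdot)$ are convex and have Lipschitz gradients, uniformly in $t$. Moreover, $g$ is measurable in $t$, $g(\cdot,0)\in L^1$ and $\nabla_wg(\cdot,0)\in L^2$.
\end{itemize}
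\end{ass}

This assumption is in force throughout. It implies that $J$ is convex, that $T=\nabla J$ is Lipschitz continuous on $\HH$, and that $J$ attains its minimum $J^*$ on the weakly compact set $\Z$. Let $L>0$ be any Lipschitz constant of $T$.

\begin{alg}\label{AL}
Let $\theta\in\{0,1\}$, $0<\delta<1/((1+\theta)L)$ and $z_{-1}=z_0\in\Z$. Set
\[
z_{n+1}=P_{\Z}\big(z_n-\delta Tz_n-\theta\delta(Tz_n-Tz_{n-1})\big),\qquad n\ge0.
\]
\end{alg}

For $p\in\Z$ define the following energy, which for $\theta=1$ is that of \cite{MT}:
\[
E_n(p)=\|z_n-p\|^2+\theta\Big(2\delta\langle Tz_n-Tz_{n-1},p-z_n\rangle+\tfrac12\|z_n-z_{n-1}\|^2\Big).
\]

\begin{lemma}\label{L1}
Put $c=(1+\theta)^{-1}-\delta L>0$. For every $p\in\Z$ we have $E_n(p)\ge\frac12\|z_n-p\|^2$ and
\begin{equation}\label{EN}
E_{n+1}(p)+c\|z_{n+1}-z_n\|^2\le E_n(p)+2\delta\big(J(p)-J(z_{n+1})\big).
\end{equation}
Consequently, $\sum_n(J(z_n)-J^*)<\infty$ and
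\[
r_n:=\sup_{p\in\Z}\big|E_n(p)-\|z_n-p\|^2\big|\to0.
\]
The sequence $\{z_n\}$ converges weakly to an optimal control $z^*$, and $\lim\|z_n-z^*\|$ exists.
\end{lemma}

\begin{proof}
Put $d_n=z_{n+1}-z_n$ and $D_n=Tz_{n+1}-Tz_n$. The projection inequality gives
\[
\|z_{n+1}-p\|^2\le\|z_n-p\|^2-\|d_n\|^2+2\delta\langle Tz_n+\theta D_{n-1},p-z_{n+1}\rangle.
\]
If $\theta=0$, the inner product is at most $J(p)-J(z_{n+1})+\frac L2\|d_n\|^2$, by convexity and the descent lemma. If $\theta=1$, it equals
\[
\langle Tz_{n+1},p-z_{n+1}\rangle-\langle D_n,p-z_{n+1}\rangle+\langle D_{n-1},p-z_n\rangle-\langle D_{n-1},d_n\rangle.
\]
The first term is at most $J(p)-J(z_{n+1})$, and the last is at most $\frac L2(\|d_{n-1}\|^2+\|d_n\|^2)$ in absolute value. This proves \eqref{EN}. The same estimate for $\langle D_{n-1},p-z_n\rangle$ gives the lower bound on $E_n$.

Summing \eqref{EN} for an optimal $p$ shows that $\sum(J(z_n)-J^*)<\infty$ and $d_n\to0$. Thus $r_n\to0$, the norms $\|z_n-p\|$ converge for each optimal $p$, and all weak cluster points are optimal. Opial's lemma gives weak convergence.
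\end{proof}

For $\xi\in U$ let
\[
F(\xi)=\{h\in\R^l:\ \xi\pm\varepsilon h\in U\text{ for some }\varepsilon>0\},
\]
and let $\Pi(\xi)$ be the orthogonal projection onto this subspace. The map $\Pi$ is Borel. Indeed, $\operatorname{dist}(h,F(\xi))$ is the infimum over $m\in\mathbb N$ of the distances from $h$ to $m((U-\xi)\cap(\xi-U))$, and these are lower semicontinuous in $\xi$. The next lemma is a variant of a theorem of Visintin \cite{Vis}.

\begin{lemma}\label{L2}
If $z_n\in\Z$, $z_n\rightharpoonup z^*$ and $\|\Pi(z^*)(z_n-z^*)\|\to0$, then $\|z_n-z^*\|\to0$.
\end{lemma}

\begin{proof}
By the fundamental theorem on Young measures \cite{Ball}, every subsequence has a further subsequence, and probability measures $\pi_t$ on $U$, such that
\[
\int_0^1\Psi(t,z_n(t))\,dt\to\int_0^1\!\!\int_U\Psi(t,\xi)\,d\pi_t(\xi)\,dt
\]
for all bounded $\Psi$ which are measurable in $t$ and continuous in $\xi$. For almost every $t$ the barycenter of $\pi_t$ is $z^*(t)$. A barycenter lies in the relative interior of the convex hull of the support, so $\xi-z^*(t)\in F(z^*(t))$ for $\xi\in\operatorname{supp}\pi_t$. Hence $\|z_n-z^*\|^2$ and $\|\Pi(z^*)(z_n-z^*)\|^2$ have the same limit along this subsequence.
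\end{proof}

We also use a standard consequence of the Remez inequality \cite[Section 5.1]{BE}. If $\pi$ is a polynomial of degree less than $k$, $I$ is an interval, and $G\subset I$ has measure $|G|\ge|I|/2$, then
\begin{equation}\label{REM}
\sup_I|\pi|^2\le\frac{K}{|I|}\int_G|\pi|^2,
\end{equation}
where $K$ depends only on $k$.

\section{Strong Convergence without an Anchor}\label{Se3}
\noindent In this section $\{z_n\}$ is generated by Algorithm \ref{AL}, $z^*$ is its weak limit, and $y_n=z_n-z^*$. The measurable sets
\[
G_\varepsilon=\{t:\ z^*(t)+\varepsilon\Pi(z^*(t))h\in U\text{ whenever }|h|\le1\}
\]
increase to a set of full measure as $\varepsilon\downarrow0$. On $G_\varepsilon$ we can reflect a part of the error through $z^*$. This localizes Bruck's argument for even functionals \cite{Bruck}.

\begin{lemma}\label{L3}
Suppose that, along a subsequence, $v_n\rightharpoonup0$, $z^*-v_n\in\Z$ and $n(J(z^*-v_n)-J^*)\to0$. Then $\limsup\langle y_n,v_n\rangle\le0$ along this subsequence.
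\end{lemma}

\begin{proof}
Fix $m<n$ and sum \eqref{EN} from $m$ to $n-1$ with $p=z^*-v_n$. Expanding the squares, we get
\[
2\langle y_n,v_n\rangle\le\|y_m\|^2-\|y_n\|^2+2\langle y_m,v_n\rangle+r_m+r_n+2\delta n\big(J(z^*-v_n)-J^*\big).
\]
Let $n\to\infty$ and then $m\to\infty$, recalling that $\lim\|y_n\|$ exists.
\end{proof}

Let $By$ denote the value at time $1$ of the solution of $\dot w=\PP w+\QQ y$, $w(0)=0$. The range of $B^*$ is a finite-dimensional space of bounded functions.

\begin{theorem}\label{T1}
If $g=0$, then $\{z_n\}$ converges strongly to an optimal control.
\end{theorem}

\begin{proof}
Fix $\varepsilon>0$. Let $M$ be the closed subspace of those $v\in\HH$ which vanish outside $G_\varepsilon$ and satisfy $v(t)\in F(z^*(t))$. Then $P_My=1_{G_\varepsilon}\Pi(z^*)y$. Put $R=P_M(\operatorname{ran}B^*)$ and
\[
v_n=P_{M\cap\ker B}\,y_n=P_My_n-P_Ry_n.
\]
Since $y_n\rightharpoonup0$ and $R\subset L^\infty$ is finite-dimensional, $\|P_Ry_n\|_\infty\to0$. Thus $\{v_n\}$ is bounded in $L^\infty$, and there is $\lambda>0$ with $z^*-\lambda v_n\in\Z$ for all $n$. As $Bv_n=0$, we have $J(z^*-\lambda v_n)=J^*$. Lemma \ref{L3} now gives $\|v_n\|^2=\langle y_n,v_n\rangle\to0$, so $P_My_n\to0$.

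The $y_n$ are uniformly bounded and $\varepsilon$ is arbitrary. Hence $\Pi(z^*)y_n\to0$, and Lemma \ref{L2} applies.
\end{proof}

\begin{theorem}\label{T2}
Let $U$ be a polytope, let $\PP,\QQ,\CC$ be constant matrices, and let $g(t,w)=g_0(t,\CC w)$, where $g_0(t,\cdot)$ is strongly convex and has a Lipschitz gradient, both uniformly in $t$. Suppose that the first nonzero matrix among $\CC\QQ,\CC\PP\QQ,\CC\PP^2\QQ,\dots$, if there is one, is injective. Then $\{z_n\}$ converges strongly to an optimal control. The injectivity condition always holds when $l=1$.
\end{theorem}

\begin{proof}
Let $\mathcal I$ denote integration from $0$. A change $y$ of the control changes $\CC w$ by $Ay=\sum_{j\ge0}\CC\PP^j\QQ\,\mathcal I^{j+1}y$. If $A=0$, Theorem \ref{T1} applies. Otherwise let $\CC\PP^{k-1}\QQ$ be the first nonzero matrix. With $Y=\mathcal I^ky$,
\[
(Ay)(t)=\CC\PP^{k-1}\QQ\,Y(t)+\int_0^t\CC\PP^ke^{(t-s)\PP}\QQ\,Y(s)\,ds.
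\]
By injectivity and Gronwall's inequality, $\|Ay\|$ and $\|\mathcal I^ky\|$ are equivalent norms. Optimality gives $\langle Tz^*,y_n\rangle\ge0$, and $\langle Tz^*,v\rangle=0$ whenever $z^*\pm v\in\Z$. For such $v$ it follows that
\begin{equation}\label{TWO}
\|\mathcal I^ky_n\|^2\le K(J(z_n)-J^*),\qquad J(z^*-v)-J^*\le K\big(\|\mathcal I^kv\|^2+|Bv|^2\big).
\end{equation}
By Lemma \ref{L1}, $n\|\mathcal I^ky_n\|^2\to0$ along a subsequence, to which we now restrict $n$. Choose reciprocals of integers $h_n$ such that
\[
nh_n^{2k}\to0,\qquad h_n^{-k}\|\mathcal I^ky_n\|\to0.
\]

Divide $[0,1]$ into cells of length $h_n$, and let $\Lambda_n$ be the orthogonal projection onto the cellwise polynomials of degree less than $k$. Approximate an orthonormal basis of these polynomials on $(0,1)$ by functions in $C_c^\infty(0,1)$, rescale to each cell, and integrate by parts $k$ times. For every $\sigma>0$ this gives
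\[
\|\Lambda_ny\|\le\sigma\|y\|+K_\sigma h_n^{-k}\|\mathcal I^ky\|.
\]
Therefore $\Lambda_ny_n\to0$.

Fix $\varepsilon>0$ and one of the finitely many values $\Pi_0$ of $\Pi$. Put $G=G_\varepsilon\cap\{\Pi(z^*)=\Pi_0\}$, and let $G^n$ be the union of the cells $I$ with $|G\cap I|\ge|I|/2$. The cell averages of $1_G$ converge to $1_G$ in $L^1$, so $|G\triangle G^n|\to0$. Since $\Lambda_n$ commutes with $1_{G^n}\Pi_0$, the functions $u_n=1_{G\cap G^n}\Pi_0y_n$ satisfy $\Lambda_nu_n\to0$.

On each cell $I\subset G^n$, let $\pi_I$ be the projection of $u_n$ in $L^2(G\cap I)$ onto the polynomials of degree less than $k$. It takes values in $\operatorname{ran}\Pi_0$. Set $s_n=\sum_I1_{G\cap I}\pi_I$. By \eqref{REM}, $\{s_n\}$ is bounded in $L^\infty$, and
\[
\|s_n\|^2=\sum_I\langle\Lambda_nu_n,1_I\pi_I\rangle\le K\|\Lambda_nu_n\|\,\|s_n\|.
\]
Thus $s_n\to0$. The functions $v_n=u_n-s_n$ are uniformly bounded, are supported in $G$, and take values in $\operatorname{ran}\Pi_0$. Hence $z^*\pm\lambda v_n\in\Z$ for some fixed $\lambda>0$.

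By construction $\Lambda_nv_n=0$. This implies $v_n\rightharpoonup0$ and $|\mathcal I^kv_n|\le Kh_n^k$. Taylor expansion of $e^{(1-s)\PP}\QQ$ on each cell also gives $|Bv_n|\le Kh_n^k$. By \eqref{TWO} and Lemma \ref{L3},
\[
\limsup\|1_G\Pi_0y_n\|^2=\limsup\langle y_n,v_n\rangle\le0.
\]
Summing over $\Pi_0$ and letting $\varepsilon\downarrow0$, we obtain $\Pi(z^*)y_n\to0$ along the subsequence. Lemma \ref{L2} and the existence of $\lim\|y_n\|$ complete the proof.
\end{proof}

\section{Failure of Strong Convergence for the Double Integrator}\label{Se4}
\noindent For a scalar function $y\in L^2(0,1)$, let $X_y=(W,W')$, where $W''=y$ and $W(0)=W'(0)=0$. This is the trajectory of the double integrator driven by $y$.

As in \cite{GL,Hundal}, we make the iterates follow a chain which turns slowly from one direction to the next and loses almost no norm. Our directions are oscillations of rapidly increasing frequency, in the spirit of \cite{Nash}. The difficulty is to enforce each turn by constraints on the state \emph{at individual times}, which all later points of the chain must also satisfy. Lemma \ref{L4} provides these constraints.

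Put $\chi(t)=32t^4(1-t)^4$ and $\rho=\|\chi\|/\sqrt2$. For $\omega\ge1$ let
\[
\beta_\omega(t)=\kappa_\omega\,\omega^{-2}(2+\cos\omega t),\qquad b_\omega=\chi\beta_\omega,
\]
where $\kappa_\omega>0$ is determined by $\|b_\omega''\|=\rho$. We have $b_\omega''=-\kappa_\omega(\chi\cos\omega t+O(1/\omega))$. Thus, as $\omega\to\infty$, we have $\kappa_\omega\to1$, $b_\omega\to0$ in $C^1$, $b_\omega''\rightharpoonup0$, and eventually $|b_\omega''|\le\frac14$.

\begin{lemma}\label{L4}
Fix $\tau\in[0,\pi/2)$ and $a=\chi\alpha$, where $\alpha\in C^\infty[0,1]$ is positive and $\|a''\|=\rho$. Put
\[
\Gamma=a\cos\tau+b_\omega\sin\tau,\qquad N_0=-a\sin\tau+b_\omega\cos\tau,\qquad N=N_0-\epsilon\Gamma,
\]
where $\epsilon$ is chosen so that $\langle N'',\Gamma''\rangle=0$. Then $\epsilon\to0$ and $\|\Gamma''\|\to\rho$ as $\omega\to\infty$. For large $\omega$ there is $f\in C^\infty([0,1];\R^2)$ such that
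\[
\langle y,N''\rangle=\int_0^1f\cdot X_y\,dt\quad\text{for all }y\in L^2(0,1),
\]
and, everywhere on $[0,1]$,
\[
f\cdot X_{\Gamma''}=0,\qquad f\cdot X_{N_0''}\ge-K/\omega.
\]
Here $K$ depends only on $a$ and $\tau$.
\end{lemma}

\begin{proof}
Write $\beta=\beta_\omega$ and $\kappa=\kappa_\omega$. The first assertions follow from $\|a''\|=\|b_\omega''\|=\rho$ and $\langle a'',b_\omega''\rangle\to0$. We have $\Gamma=\chi\gamma$, where
\[
\gamma=\alpha\cos\tau+\beta\sin\tau\ge\cos\tau\,\min\alpha>0.
\]
Define
\begin{equation}\label{PHI}
\Phi(t)=\int_0^t\Gamma N''''=\Gamma N'''-\Gamma'N''+\int_0^t\Gamma''N''.
\end{equation}
Then $\Phi(0)=\Phi(1)=0$, and $\Phi'$ vanishes to order at least four at both endpoints. So $\Phi$ is $t^5(1-t)^5$ times a smooth function, and
\[
f=\big(\Phi\Gamma'/\Gamma^2,\ -\Phi/\Gamma\big)
\]
is smooth on $[0,1]$. For $X_y=(W,W')$ we have $f\cdot X_y=-\Phi\,(W/\Gamma)'$ on $(0,1)$. The functions $N''$, $N'''$ and $\Phi/\Gamma$ vanish at both endpoints. Integration by parts therefore gives
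\[
\langle y,N''\rangle=\int_0^1WN''''=\int_0^1\frac W\Gamma\,\Phi'=\int_0^1f\cdot X_y.
\]
Taking $W=\Gamma$ in the formula for $f\cdot X_y$ gives $f\cdot X_{\Gamma''}=0$. For $W=N_0$ we compute, uniformly in $t$,
\[
\Big(\frac{N_0}{\Gamma}\Big)'=\frac{\alpha\beta'-\alpha'\beta}{\gamma^2}=-\frac{\kappa\alpha\sin\omega t}{\omega\gamma^2}+O(\omega^{-2}).
\]
Since $b_\omega'''=\kappa\omega\chi\sin\omega t+O(1)$, formula \eqref{PHI} gives
\[
\Phi=(\cos\tau-\epsilon\sin\tau)\,\kappa\omega\,\Gamma\chi\sin\omega t+O(1).
\]
Multiplying, we obtain
\[
f\cdot X_{N_0''}=(\cos\tau-\epsilon\sin\tau)\,\frac{\kappa^2\Gamma\chi\alpha}{\gamma^2}\sin^2\omega t+O(\omega^{-1}).
\]
The leading term is nonnegative for large $\omega$.
\end{proof}

\begin{lemma}\label{L5}
For every $\eta>0$ there are smooth functions $p_i,\nu_i:[0,1]\to\R$ and $f_i:[0,1]\to\R^2$, and nonincreasing numbers $\eta_i>0$ with $\sum_{i\ge0}\eta_i\le\eta$, such that for all $i\ge0$:
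\begin{itemize}
\item[(a)] $|p_i|\le\frac12$, $\|p_i\|\ge\rho/2$ and $|X_{p_i}|\le\eta_i$;
\item[(b)] $\langle p_i,\nu_i\rangle=0$, $\|p_{i+1}-p_i\|^2\le\eta_i$ and $\|p_{i+1}-p_i-\nu_i\|\le\eta_i$;
\item[(c)] $\langle y,\nu_i\rangle=\int_0^1f_i\cdot X_y\,dt$ for all $y\in L^2(0,1)$;
\item[(d)] $f_i(t)\cdot X_{p_j}(t)\ge-\eta_i$ for all $j\ge i$ and $t\in[0,1]$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose increasing integers $M_k$, $k\ge1$, such that $\Delta_k=\pi/(2M_k)$ satisfies $\sum_kM_k\Delta_k^2\le\eta$. Enumerate the pairs $(k,m)$ with $0\le m<M_k$ lexicographically by $i=0,1,\dots$. Call $k$ the stage of $i$, and put $\eta_i=\Delta_k^2$.

We choose $a_k=b_{\omega_k}$ inductively, always with $|a_k''|\le\frac14$ and $|X_{a_k''}|\le\Delta_k^2/2$. Given $a_k$, apply Lemma \ref{L4} with $a=a_k$, $\omega=\omega_{k+1}$ and $\tau=m\Delta_k$. For the index $i$ of $(k,m)$ set
\[
p_i=\Gamma'',\qquad\nu_i=N''\sin\Delta_k,\qquad f_i=f\sin\Delta_k.
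\]
Take $\omega_{k+1}$ so large that, for each of the finitely many $m$,
\[
|\epsilon|\le\Delta_k,\qquad\|\Gamma''\|\ge\rho/2,\qquad f\cdot X_{N_0''}\ge-\Delta_k^2/2,
\]
and so large that
\begin{equation}\label{FAR}
\|f_r\|_\infty\|X_{a_{k+1}''}\|_\infty\le\eta_r/4\quad\text{for every index $r$ of stage less than $k$}.
\end{equation}

Properties (a) and (c) are immediate. For every $m$, including $m=M_k-1$, we have $p_{i+1}=\Gamma''\cos\Delta_k+N_0''\sin\Delta_k$. Hence
\[
p_{i+1}-p_i-\nu_i=(\cos\Delta_k-1+\epsilon\sin\Delta_k)\,p_i.
\]
Together with $|p_{i+1}-p_i|\le\Delta_k/2$, this proves (b).

For (d), let $i$ have stage $k$. Each $p_j$ with $j\ge i$ of the same stage has the form $\Gamma''\cos\sigma+N_0''\sin\sigma$ with $0\le\sigma\le\pi/2$, and so does $a_{k+1}''$. All these functions $y$ satisfy $f_i\cdot X_y\ge-\eta_i/2$. Any $p_j$ of a later stage is a combination, with coefficients in $[0,1]$, of $a_{k+1}''$ and at most two functions $a_s''$ with $s\ge k+2$. So (d) follows from \eqref{FAR}.
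\end{proof}

The next lemma shows that the iterates follow this chain whenever the sublevel sets of $J$ do. We identify a scalar function $p$ with the control $(p,0,\dots,0)$.

\begin{lemma}\label{L6}
There is an absolute constant $\eta\in(0,\frac1{10})$ such that the following holds for the objects of Lemma \ref{L5}. Let $U=[-1,1]^l$ with $l\le5$, let $J\ge0$ on $\HH$, and let $z^*\in\Z$ satisfy $\|z^*+p_0\|\le\eta$. Suppose that for every $i$ there are $q_i\in\Z$ and $e_i\in(0,L\eta_i^2]$ such that
\begin{itemize}
\item[(i)] $\|q_i-z^*-p_i\|\le11\eta_i$ and $2J(q_i)\le e_i$;
\item[(ii)] $\langle z-z^*,\nu_i\rangle\ge-5\eta_i$ whenever $z\in\Z$ and $J(z)\le e_i$.
\end{itemize}
Then every sequence generated by Algorithm \ref{AL} with $\|z_0\|\le\rho/20$ satisfies
\begin{equation}\label{FAIL}
\|z_n-z^*\|\ge\rho/4\quad\text{for all }n\ge0.
\end{equation}
\end{lemma}

\begin{proof}
All constants $K$ in this proof are absolute. Let $z\in\Z$, $J(z)\le e_i$ and $y=z-z^*$. The boundedness of $\Z$, conditions (i) and (ii), and Lemma \ref{L5}(b) give
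\begin{equation}\label{SW}
\begin{aligned}
\|z-q_{i+1}\|^2-\|z-q_i\|^2
&\le\|p_{i+1}-p_i\|^2-2\langle y-p_i,p_{i+1}-p_i\rangle+K\eta_i\\
&\le-2\langle y,\nu_i\rangle+K\eta_i\le K\eta_i.
\end{aligned}
\end{equation}

Set $i(0)=0$. Put $i(n+1)=i(n)+1$ if $J(z_n)+J(z_{n+1})\le e_{i(n)}$, and $i(n+1)=i(n)$ otherwise. Let $t_n=E_n(q_{i(n)})+\delta J(z_n)$. With $i=i(n)$, inequality \eqref{EN} and (i) yield
\[
E_{n+1}(q_i)+\delta J(z_{n+1})\le t_n+\delta\big(e_i-J(z_n)-J(z_{n+1})\big).
\]
If the index does not advance, then $t_{n+1}\le t_n$.

Suppose that it advances. Since $J\ge0$, we have $\|Tz\|^2\le2LJ(z)$ on $\HH$. Thus $\delta\|Tz_{n+1}-Tz_n\|\le K\eta_i$. With \eqref{SW} for $z=z_{n+1}$, this gives $E_{n+1}(q_{i+1})\le E_{n+1}(q_i)+K\eta_i$. As $\delta e_i\le\eta_i^2$, we get $t_{n+1}\le t_n+K\eta_i$.

Each index is left at most once, so $t_n\le t_0+K\eta$. The descent lemma gives $J(z_0)\le2J(q_0)+L\|z_0-q_0\|^2$, and $\|q_0\|\le12\eta$. Hence $t_0\le2\|z_0\|^2+K\eta$. By Lemma \ref{L1},
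\[
\|z_n-q_{i(n)}\|^2\le2t_n\le\rho^2/100+K\eta.
\]
On the other hand, $\|q_i-z^*\|\ge\rho/2-11\eta$ for every $i$. This proves \eqref{FAIL} if $\eta$ is small enough.
\end{proof}

From now on, $\eta$ and the objects of Lemma \ref{L5} are fixed accordingly.

\begin{theorem}\label{T3}
There is $g\in C^\infty([0,1]\times\R^2)$, convex in $w$ and satisfying Assumption \ref{AS}, such that the problem
\[
\min\int_0^1g(t,w)\,dt,\qquad\dot w_1=w_2,\quad\dot w_2=z,\quad w(0)=0,\quad|z|\le1,
\]
has a unique optimal control $z^*$, and every sequence generated by Algorithm \ref{AL} with $\|z_0\|\le\rho/20$ satisfies \eqref{FAIL}. The control $z^*$ is smooth and $|z^*|\le\frac12$.
\end{theorem}

\begin{proof}
Put $z^*=-p_0$ and $q_i=z^*+p_i\in\Z$. Let $\psi\in C^\infty(\R)$ be convex, zero on $(-\infty,0]$ and positive on $(0,\infty)$, with $\psi''$ bounded. Define
\[
g_i(t,x)=\psi(-f_i(t)\cdot x-\eta_i)+\psi(x_1-\eta_i)+\psi(-x_1-\eta_i)
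\]
and $J_i(z)=\int_0^1g_i(t,X_{z-z^*})\,dt$. By Lemma \ref{L5}(a),(d), we have $J_j(q_i)=0$ for $j\le i$. Let $L_0>0$ be the least Lipschitz constant of $\nabla J_0$.

Starting from $c_0=1$, choose weights $c_j>0$ inductively, and put
\[
e_j=\min\{c_j\psi(\eta_j),\,L_0\eta_j^2\}.
\]
For $j\ge1$ take $c_j$ so small that $c_jJ_j(q_i)\le2^{i-j-1}e_i$ for all $i<j$. Require also that the derivatives of $c_jg_j$ of order at most $j$ be bounded by $2^{-j}$ for $|x|\le j$, and that its Hessian in $x$ be bounded by $2^{-j}$ everywhere. Then
\[
g(t,w)=\sum_{j\ge0}c_j\,g_j\big(t,w-X_{z^*}(t)\big)
\]
has the stated regularity, and $J=\sum c_jJ_j$. Since $J-J_0$ is convex, $L\ge L_0$.

We have $2J(q_i)\le e_i$, so condition (i) of Lemma \ref{L6} holds. If $J(z)\le e_i$, then Jensen's inequality and Lemma \ref{L5}(c) give
\[
\psi\big(-\langle z-z^*,\nu_i\rangle-\eta_i\big)\le J_i(z)\le\psi(\eta_i).
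\]
As $\psi$ is strictly increasing on $[0,\infty)$, condition (ii) follows, and hence so does \eqref{FAIL}. Finally, $J(z^*)=0$. If $J(z)=0$, then the first component of $X_{z-z^*}$ is bounded by every $\eta_i$, so $z=z^*$.
\end{proof}

\section{Failure of Strong Convergence for Linear-Quadratic Tracking}\label{Se5}
\noindent Consider controls $z=(z^0,\dots,z^4)$ with values in $U=[-1,1]^5$, and the system
\begin{equation}\label{SYS}
\begin{aligned}
\dot w_1&=w_2,&\qquad\dot w_4&=z^2-z^1-w_1+w_2,\\
\dot w_2&=z^0,&\dot w_5&=z^3-z^1-2w_1-w_2,\\
\dot w_3&=w_1+z^1,&\dot w_6&=z^4-w_3,
\end{aligned}
\qquad w(0)=0.
\end{equation}
Its output is $Az=(w_4,w_5,w_6)\in L^2(0,1;\R^3)$.

\begin{theorem}\label{T4}
There is a Lipschitz function $d:[0,1]\to\R^3$ such that the problem
\[
\min_{z\in\Z}\ J(z)=\frac12\int_0^1|(Az)(t)-d(t)|^2\,dt
\]
has a unique optimal control $z^*$, $J(z^*)=0$, and every sequence generated by Algorithm \ref{AL} with $\|z_0\|\le\rho/20$ satisfies \eqref{FAIL}.
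\end{theorem}

The integrand is no longer at our disposal. Instead, we place $z^*$ on or near different faces of the box during very short time intervals. The relative lengths of these intervals encode the vectors $f_i(t)$, and their absolute lengths play the role of the weights $c_i$.

\begin{proof}
Put $\ell_1=(1,0)$, $\ell_2=(0,1)$ and $\ell_3=(-1,-1)$. By \eqref{SYS}, $Ay=0$ if and only if there is $V\in H^1(0,1)$ with $V(0)=0$ such that
\begin{equation}\label{KER}
y^m=V'-\ell_m\cdot X_{y^0}\quad(m=1,2,3),\qquad y^4=V.
\end{equation}
In that case $V=w_3$.

\smallskip
\noindent\emph{Step 1: sampling.} For scalar $u$ with $|u|\le2$, the function $X_u$ is $3$-Lipschitz and vanishes at $0$. Choose pairwise disjoint finite sets $S_i$, where $S_i$ consists of one point from each interval $((r-1)/R_i,r/R_i)$, $1\le r\le R_i$. By Lemma \ref{L5}(c), we can take $R_i>i$ so large that
\begin{equation}\label{RS}
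\Big|\langle u,\nu_i\rangle-\frac1{R_i}\sum_{s\in S_i}f_i(s)\cdot X_u(s)\Big|\le\eta_i\quad\text{whenever }|u|\le2.
\end{equation}
The origin is interior to the triangle with vertices $\ell_1,\ell_2,\ell_3$. Hence there is $C_i\ge1$ such that, for $s\in S_i$,
\[
f_i(s)=C_i\sum_{m=1}^3\lambda_m(s)\ell_m,\qquad\lambda_m(s)>0,\quad\sum_m\lambda_m(s)=1.
\]
Put $\alpha_i=2\eta_i/C_i$. Choose an integer $i'>i$ such that $2\eta_j\le\alpha_i$ for all $j\ge i'$.

\smallskip
\noindent\emph{Step 2: blocks.} Let $h_i>0$. For $s\in S_i$, call $[s,s+3h_i]$ a \emph{block of level $i$}. Divide it into consecutive intervals $I^-,I^1,I^2,I^3,I^+$ of lengths
\[
h_i,\quad\lambda_1(s)h_i,\quad\lambda_2(s)h_i,\quad\lambda_3(s)h_i,\quad h_i.
\]
We require that all blocks lie in $(0,1)$, that $20h_i\le\alpha_i$, and that
\begin{equation}\label{DIS}
\text{distinct blocks of levels $i$ and $j$ are disjoint whenever }i\le j<i'.
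\end{equation}
Each level occurs in only finitely many such pairs. These requirements therefore hold whenever $h_i\le\bar h_i$ for all $i$, with suitable numbers $\bar h_i>0$. Blocks of widely separated levels may overlap. The $h_i$ will be fixed in Step 5.

For a block of level $i$ at $s$ and for $|u|\le2$, put
\[
\mu_s(u)=\frac1{h_i}\sum_{m=1}^3\int_{I^m}\ell_m\cdot X_u\,dt.
\]
The Lipschitz bound on $X_u$ gives
\begin{equation}\label{MU}
\big|\mu_s(u)-C_i^{-1}f_i(s)\cdot X_u(s)\big|\le10h_i\le\alpha_i/2.
\end{equation}

Define $\zeta_i\in\Z$ recursively, starting from $\zeta_{-1}=(-p_0,0,0,0,0)$. Outside the blocks of level $i$, let $\zeta_i=\zeta_{i-1}$. On each block of level $i$, let
\[
\zeta_i^0=-p_0,\qquad\zeta_i^m=(1-\alpha_i)1_{I^m}\quad(m=1,2,3),\qquad\zeta_i^4=1_{I^-}-1_{I^+}.
\]

\smallskip
\noindent\emph{Step 3: the blocks enforce the constraints.} Let $z\in\Z$ and $y=z-\zeta_i$, and suppose that $Ay=0$. On a block of level $i$, the box constraint and \eqref{KER} give
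\[
V\le0\text{ on }I^-,\qquad V'\le\ell_m\cdot X_{y^0}+\alpha_i\text{ a.e. on }I^m,\qquad V\ge0\text{ on }I^+.
\]
Integrating over $I^1\cup I^2\cup I^3$, we obtain $\mu_s(y^0)\ge-\alpha_i$. By \eqref{MU}, $f_i(s)\cdot X_{y^0}(s)\ge-3\eta_i$. Then \eqref{RS} gives $\langle y^0,\nu_i\rangle\ge-4\eta_i$.

The set of $z\in\Z$ with $\langle z^0+p_0,\nu_i\rangle\le-5\eta_i$ is weakly compact. We have just shown that the weakly lower semicontinuous function $\|A(z-\zeta_i)\|$ is positive on it. Hence there is $\varepsilon_i\in(0,\|A\|\eta_i]$, depending only on $h_0,\dots,h_i$, such that
\begin{equation}\label{ENF}
z\in\Z,\quad\|A(z-\zeta_i)\|\le\varepsilon_i\quad\Longrightarrow\quad\langle z^0+p_0,\nu_i\rangle\ge-5\eta_i.
\end{equation}

\smallskip
\noindent\emph{Step 4: the chain remains admissible.} We claim that for every $j$ there is $q_j\in\Z$ with
\begin{equation}\label{QJ}
Aq_j=A\zeta_j,\qquad\|q_j-\zeta_j-p_j\|\le10\eta_j.
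\end{equation}
Fix $j$, and call a block of level $i\le j$ \emph{active} if $j<i'$. By \eqref{DIS}, an active block of level $i$ meets no other block whose level lies in $[i,j]$. In particular, the active blocks are pairwise disjoint.

Write $X=X_{p_j}$. On the intervals $I^m$, $m=1,2,3$, of an active block at $s$, set
\[
V'=\ell_m\cdot X-\mu_s(p_j).
\]
Set $V'=0$ elsewhere and $V(0)=0$. The integral of $V'$ over each active block is zero, so $V$ vanishes outside the intervals $I^1,I^2,I^3$ of the active blocks. Define $y$ by $y^0=p_j$ and \eqref{KER}, and put $q_j=\zeta_j+y$. Since $|X|\le\eta_j$, we have $|y^m|\le5\eta_j<1$ for $m=1,\dots,4$. This proves \eqref{QJ}.

It remains to check that $q_j\in\Z$. We have $|q_j^0|=|p_j-p_0|\le1$. For $m\ge1$, the bound $|q_j^m(t)|\le1$ is clear wherever $\zeta_j^m(t)=0$. At any other $t$, consider the block of highest level $i\le j$ which contains $t$. This block determines $\zeta_j(t)$. It suffices to show that $y^4(t)=0$ if $t\in I^\pm$, and that $y^m(t)\le\alpha_i$ if $t\in I^m$.

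If the block is active, then $V=0$ on $I^\pm$. On $I^m$, Lemma \ref{L5}(d) and \eqref{MU} give
\[
y^m=-\mu_s(p_j)\le\eta_i/C_i+\alpha_i/2=\alpha_i.
\]
If it is not active, then $t$ lies in no active block, because such a block would be the one of highest level. Thus $V(t)=V'(t)=0$ for almost all such $t$. Since $j\ge i'$, we get $|y^m(t)|\le2\eta_j\le\alpha_i$ for $m=1,2,3$. The claim follows.

\smallskip
\noindent\emph{Step 5: the reference signal.} Choose $h_0\le\bar h_0$ with $\|\zeta_0-\zeta_{-1}\|\le\eta/2$. Given $h_0,\dots,h_{j-1}$, choose $h_j\le\bar h_j$ so small that, for every $i<j$,
\[
\|\zeta_j-\zeta_{j-1}\|\le2^{i-j}\frac{\varepsilon_i}{4\|A\|}.
\]
Require also that, for every $i<j$, the total length of the blocks of level $j$ be at most $2^{i-j-1}$ times the length of the shortest interval $I^\pm,I^m$ of level $i$. Then $\zeta_j$ converges to some $z^*\in\Z$ whose zeroth component is $-p_0$, and
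\[
\|z^*-\zeta_i\|\le\frac{\varepsilon_i}{4\|A\|}\le\frac{\eta_i}4,\qquad\|z^*+p_0\|\le\eta.
\]

Put $d=Az^*$, which is Lipschitz, and $e_i=\varepsilon_i^2/8$. As $L\ge\|A\|^2$, we have $e_i\le L\eta_i^2$. By \eqref{QJ},
\[
\|q_i-z^*-p_i\|\le11\eta_i,\qquad2J(q_i)=\|A(\zeta_i-z^*)\|^2\le\varepsilon_i^2/16\le e_i.
\]
If $z\in\Z$ and $J(z)\le e_i$, then $\|A(z-\zeta_i)\|\le\varepsilon_i/2+\varepsilon_i/4$, so \eqref{ENF} applies. Both conditions of Lemma \ref{L6} hold, and \eqref{FAIL} follows.

\smallskip
\noindent\emph{Step 6: uniqueness.} Let $z\in\Z$ with $J(z)=0$, and represent $y=z-z^*$ as in \eqref{KER}. By Step 5, $z^*=\zeta_i$ on a subset of positive measure of each interval $I^\pm,I^m$ of level $i$. Hence every block contains a point where $V\le0$ and a point where $V\ge0$. Since $R_i\to\infty$ and $h_i\to0$, continuity gives $V\equiv0$.

Each $I^m$ of level $i$ therefore contains a point where $\ell_m\cdot X_{y^0}\ge-\alpha_i$. Letting $i\to\infty$, we get $\ell_m\cdot X_{y^0}\ge0$ on $[0,1]$ for $m=1,2,3$. As $\ell_1+\ell_2+\ell_3=0$, this forces $X_{y^0}=0$. Thus $y=0$ by \eqref{KER}.
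\end{proof}

\begin{remark}
In Theorems \ref{T3} and \ref{T4} the iterates are uniformly bounded and converge weakly to $z^*$. By \eqref{FAIL}, no subsequence converges in measure, almost everywhere, or in any $L^p$ norm. On the same problems, the anchored method \eqref{ANC} converges strongly to $z^*$ \cite[Theorem 3.5 and Remark 3.7]{IRST}.
\end{remark}

\begin{remark}
Theorem \ref{T3} shows that strong convexity cannot be weakened to convexity in Theorem \ref{T2}. Theorem \ref{T4} shows that the injectivity condition cannot be dropped. Since the state matrix of \eqref{SYS} is nilpotent, $A$ is a Volterra convolution with a polynomial matrix kernel. Thus the box-constrained projected Landweber iteration can fail to converge in norm for such an operator, even with exact data and a unique solution.
\end{remark}

\section{Conclusion and future research}\label{Se6}
\noindent Whether an anchor is needed in optimal control depends on how the cost sees the state. With bounded controls, gradient projection and forward-reflected-backward splitting converge strongly for all smooth convex terminal costs and for all time-invariant quadratic tracking problems with one input. Both can fail for a smooth convex running cost on the double integrator, and for time-invariant quadratic tracking with five inputs. Weak convergence without strong convergence therefore occurs within standard classes of control problems.

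Theorems \ref{T2} and \ref{T4} place the least number of inputs for which box-constrained time-invariant tracking can fail between two and five. We have not determined this number. The optimal control in Theorem \ref{T4} switches on a dense set of times, and we do not know whether failure is possible for a piecewise analytic reference signal. The corresponding question for Gaussian deblurring under box constraints in $L^2$ is also not addressed here.

\end{document}
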